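# On Bayes-optimal learning of multitask neural networks in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

An infinitely wide multitask Bayesian neural network is a multitask Gaussian Process (GP), whose tasks exchange information only through the correlation of their output weights. We study the same one-hidden-layer network when its width $H$ is proportional to the input dimension $d$ and the total number of examples is $\alpha Hd$, a constant multiple of the number of parameters. When the examples are spread over order $\log d$ tasks, we determine the Bayes-optimal test error and attain it, to any fixed accuracy, in polynomial time. The result holds under an explicit scalar condition, which we verify for softplus at every noise level and for ReLU at noise variance at least $1/400$. Below an explicit threshold $\alpha_c$, no method improves on the multitask GP. Above it, the algorithm learns the shared hidden neurons and beats the GP, by an amount that does not depend on the correlation of the output weights. The main tool is a cross-fitting lemma that allows an arbitrary estimator to be improved using the data on which it was trained.

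## 1 Introduction

Multitask learning fits several prediction problems together, so that the examples of one task can help with the others [4, 8]. Neural networks (NN) usually do this by sharing hidden layers. Gaussian Processes do it through a covariance between tasks [7].

Karthikeyan, Bharti and Rai [15] connected the two mechanisms. They showed that a multitask Bayesian NN converges to a multitask GP as its width grows, and that in this limit tasks with uncorrelated output weights are learned separately. Their limit keeps the data fixed while the number of weights diverges. It therefore leaves open what a shared layer transfers once there are enough examples to learn it, and whether Bayesian inference is then still tractable.

We answer both questions when the sample size is proportional to the number of weights. For a single ReLU task in this regime, no exact formula for the Bayes-optimal error is known, and neither is an efficient algorithm that reaches it. We find that a logarithmic number of tasks removes both difficulties. Our contributions are the following.

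- We give a polynomial-time algorithm that learns the shared layer of a network of proportional width from $O(Hd)$ examples in total. It applies to every Lipschitz activation with a nonzero second Hermite coefficient (Theorem 1).
- Under a monotonicity condition, we prove that no estimator has a smaller error. This gives the exact learning curve of the multitask Bayesian NN (Theorem 2).
- We show that the multitask GP and separately trained networks remain at a fixed error for every $\alpha$. The whole gain is due to the shared hidden layer.

## 2 Notations

We write $|u|$ and $u\cdot v$ for the Euclidean norm and inner product on $\mathbb R^d$. An input $x\sim\mathcal N(0,I_d)$ and a task $t$, uniform on $[T]$, are independent. For functions of $(x,t)$ we put $\langle f,f'\rangle=E[f_t(x)f'_t(x)]$ and $\|f\|^2=\langle f,f\rangle$. Vectors in $\mathbb R^T$ are treated as functions of $t$. Thus $\langle a,a'\rangle=T^{-1}\sum_t a_ta'_t$, and operations such as $a^2$ act coordinatewise.

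Let $h_p$ be the orthonormal Hermite polynomials. They satisfy $h_p'=\sqrt p\,h_{p-1}$ and, for unit vectors $u,v$,

$$E[h_p(u\cdot x)h_{p'}(v\cdot x)]=\mathbb 1_{p=p'}(u\cdot v)^p. \tag{1}$$

If unit vectors $v_j$ satisfy $\sum_jv_jv_j^\top\preceq\Lambda I$ and the functions $\varphi_j$ have Gaussian mean zero, then

$$E\Big(\sum_j\varphi_j(v_j\cdot x)\Big)^2\le\Lambda\sum_jE\varphi_j^2. \tag{2}$$

This follows from (1), since taking entrywise powers of a correlation matrix does not increase its operator norm.

The activation $\sigma=\sum_pc_ph_p$ is Lipschitz, with $c_2\ne0$. We define

$$\sigma_*=\sum_{p\ge2}c_ph_p,\qquad g(q)=\sum_{p\ge2}c_p^2q^p.$$

The Lipschitz property gives $g\in C^1[0,1]$.

## 3 Neural Networks beyond Gaussian Processes

This section reviews the closest earlier work and the ideas that we borrow.

### 3.1 Shared Representations

The GP limit of a wide network is due to Neal [22], and its multitask form is in [15]. Heiss, Teichmann and Wutte [13] showed that infinitely wide networks trained with weight decay can still benefit from sharing. Baxter [4] and Maurer, Pontil and Romera-Paredes [19] bounded the risk of empirical risk minimization over a shared representation. Those bounds are not sharp and do not come with efficient algorithms. Collins et al. [11] analyzed gradient methods for tasks that depend on a common low-dimensional subspace. Our tasks have no such subspace.

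### 3.2 Networks of Proportional Width

For fixed width, Aubin et al. [1] studied the Bayes-optimal error and approximate message passing (AMP). For $H\asymp d$ and order $d^2$ examples, the quadratic activation was solved by Maillard et al. [18], with a proof by Xu et al. [24]. That network is a linear function of one matrix, and its individual neurons are not recovered.

For general activations and one task, Barbier et al. [2, 3] derived replica predictions, which [2] presents as approximations. Their experiments suggest that finding the neurons can take exponential time. They ask whether any polynomial-time learner can then beat the estimator that learns only the linear and quadratic parts of the target. Nguyen and Barbier [23] obtained, by a heuristic argument, single-task fixed-point equations of the same type as (5) below.

### 3.3 Tools

Our first step takes the top eigenvector of a label-weighted covariance matrix, as in [16, 21]. Trying many contractions of a moment tensor until one isolates a component is a device from tensor decomposition [17], and moment tensors were applied to networks in [14]. Our second step reproduces the state evolution of AMP [5] using cross-fitting [10]. Deducing optimality from the area under an algorithm's error curve follows [12, 20]. The comparison in Appendix B uses Lindeberg's method as in [9].

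## 4 Multitask Neural Network

We use the single-layer prior of [15]. The output of task $t$ is

$$f_t(x)=b_t+\frac1{\sqrt H}\sum_{j=1}^Ha_{jt}\,\sigma(w_j\cdot x). \tag{3}$$

Here $w_j\sim\mathcal N(0,I_d/d)$, $a_j\sim\mathcal N(0,\Omega)$ and $b\sim\mathcal N(0,C_b\Omega)$ are independent. The task covariance $\Omega\in\mathbb R^{T\times T}$ has unit diagonal and $\|\Omega\|_{\rm op}\le\omega$. This allows independent tasks, and also bounded groups of perfectly correlated tasks. Changing the signs of $\sigma$ and the $a_j$ if necessary, we assume $c_2>0$.

The learner receives $N=\lfloor\alpha Hd\rfloor$ independent examples $(x,t,y)$, each labelled for one task:

$$y=f_t(x)+\sqrt\Delta\,\zeta,\qquad\zeta\sim\mathcal N(0,1).$$

We let $d\to\infty$ with $H/d\to\gamma\in(0,\infty)$ and $T\le d^{1/3}$. The quantities $\sigma,\gamma,\omega,C_b,\alpha$ and $\Delta>0$ are fixed. The Bayes risk is

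$$\mathcal R(\alpha)=E\,\big\|f-E[f\mid\text{data}]\big\|^2.$$

Put $u_j=w_j/|w_j|$. Let $\sigma_j=\sum_{p\ge2}c_{jp}h_p$ be the function $z\mapsto\sigma(|w_j|z)$ with its affine part removed. Then $f=\ell+f^*$, where each $\ell_t$ is affine and

$$f^*_t(x)=H^{-1/2}\sum_ja_{jt}\sigma_j(u_j\cdot x),\qquad E\|f^*\|^2\to g(1).$$

The affine part is cheap to learn. Take $n_0=\lfloor d^{1.9}\rfloor$ examples and set

$$\hat\ell_t(x)=\frac T{n_0}\sum_{\mu\le n_0}\mathbb 1_{t_\mu=t}\,y_\mu(1+x_\mu\cdot x).$$

This estimator is unbiased for $\ell_t$, and summing variances gives

$$\sum_tE\big(\hat\ell_t(x)-\ell_t(x)\big)^2=O(T^2d/n_0)\to0. \tag{4}$$

## 5 Multitask Gaussian Process

The GP associated with (3) in [15] has kernel $\Omega_{tt'}\big(C_b+E_w[\sigma(w\cdot x)\sigma(w\cdot x')]\big)$. This is also the exact covariance of the finite network. Hence the GP posterior mean is the best predictor that is linear in the labels.

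**Claim 1: If $T\to\infty$, the risk of the multitask GP tends to $g(1)$ for every $\alpha>0$.**

The predictor $\hat\ell$ is linear in the labels, so (4) gives the upper bound.

For the lower bound, note that a linear predictor lies in a space of dimension at most $N$ determined by the inputs and task indices. Remove the affine part from every function in that space, and let $P$ be the projection onto the resulting space. The risk is at least $E\|f^*\|^2-E\operatorname{tr}(P\Gamma)$, where $\Gamma$ is the covariance operator of $f^*$. If $\tilde f^*$ is an independent copy of $f^*$, then (1) gives

$$\|\Gamma\|_{\rm HS}^2=E\langle f^*,\tilde f^*\rangle^2=\frac{\|\Omega\|_F^2}{T^2}\,O(d^{-2})=O\Big(\frac1{Td^2}\Big).$$

Therefore $\operatorname{tr}(P\Gamma)\le\sqrt N\,\|\Gamma\|_{\rm HS}=O(T^{-1/2})$. ∎

## 6 Learning Curve of the Multitask Bayesian NN

This section states the two main results and discusses what they say about sharing.

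### 6.1 The Curve

Define

$$A(q)=\frac{q\,\big(\Delta+g(1)-g(q)\big)}{(1-q)\,g'(q)},\qquad\alpha_c=A(0^+)=\frac{\Delta+g(1)}{2c_2^2}.$$

Note that $A(q)\to\infty$ as $q\to1$. Put $q(\alpha)=0$ for $\alpha\le\alpha_c$. For $\alpha>\alpha_c$, let $q(\alpha)$ be the smallest solution in $(0,1)$ of

$$A(q)=\alpha. \tag{5}$$

Finally, let

$$e(\alpha)=g(1)-g(q(\alpha)).$$

Running times count real arithmetic operations, eigendecompositions and evaluations of fixed scalar functions. The algorithm is not given $\Omega$ or any of the weights.

**Theorem 1.** *For every $\alpha,\varepsilon>0$ there are constants $\kappa,C$ and an algorithm with the following property. If $\kappa\log d\le T\le d^{1/3}$ and $d$ is large, the algorithm runs in time $e^{CT}$ and, with probability at least $1-\varepsilon$, returns a predictor $\hat f$ with*

$$\|f-\hat f\|^2\le e(\alpha)+\varepsilon.$$

*In particular, its running time is polynomial in $d$ when $T=O(\log d)$.*

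The algorithm also recovers the neurons. For $\alpha>\alpha_c$ it finds, for all but an $\varepsilon$ fraction of them, a unit vector whose squared correlation with $u_j$ is at least $q(\alpha)-\varepsilon$.

**Theorem 2.** *Suppose that $A$ is strictly increasing on $(0,1)$. For every $\alpha,\varepsilon>0$ there is $\kappa$ such that, if $\kappa\log d\le T\le d^{1/3}$ and $d$ is large,*

$$|\mathcal R(\alpha)-e(\alpha)|\le\varepsilon.$$

*In particular, $\mathcal R(\alpha)\to e(\alpha)$ if $T/\log d\to\infty$.*

### 6.2 ReLU and Softplus

Appendix C verifies the hypothesis of Theorem 2 for softplus with any $\Delta>0$, and for ReLU with $\Delta\ge1/400$. For ReLU we have $g'(q)=\arcsin(q)/2\pi$, so

$$\alpha_c=2\pi\Delta+\frac\pi2-1.$$

Above this threshold, the learning curve is parametrized by $q\in(0,1)$:

$$e=\frac1{2\pi}\int_q^1\arcsin s\,ds,\qquad\alpha=\frac{2\pi q\,(\Delta+e)}{(1-q)\arcsin q}.$$

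### 6.3 Some Observations

Assume that $A$ is strictly increasing. By Claim 1, the multitask GP is asymptotically Bayes-optimal exactly when $\alpha\le\alpha_c$. Beyond that point its risk stays at $g(1)$, while $e(\alpha)$ decreases to zero like $\Delta/\alpha$.

The curve does not involve $\Omega$, so tasks with independent output weights receive the full benefit. Claim 8 below shows that networks trained on each task separately also stay at $g(1)$. In this regime, then, information passes through the hidden layer, which reverses the conclusion obtained in [15] at infinite width.

The tasks also help computationally. With order $\log d$ tasks, the output vectors $a_j$ are nearly orthogonal, so each one identifies its neuron. Their dimension is still small enough for exhaustive search.

## 7 Learning the Shared Layer in Polynomial Time

In this section we prove Theorem 1. We first find a weak estimate of almost every neuron. We then show how to improve any such estimate while using almost no new data.

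### 7.1 Conventions

The algorithm has a small parameter $\eta$. We set $\kappa=\eta^{-17}$ and $L=\log(1/\eta)$, and use the following conventions.

- An arrow denotes convergence, in probability where relevant, as $d\to\infty$ with $\eta$ fixed.
- The symbol $o(1)$ denotes a quantity that tends to zero in probability when first $d\to\infty$ and then $\eta\to0$.
- Both limits are uniform in the permitted $T$ and $\Omega$. Constants in $O(\cdot)$ do not depend on $\eta$ unless we say so.
- A *typical* neuron is an index $j$ drawn uniformly from $[H]$, independently of everything else.

**Claim 2: For small $\eta$, the following hold with probability tending to one.**

1. $\max_j\big||w_j|-1\big|\to0$, $\ \max_{i\ne j}|u_i\cdot u_j|\to0$, and $\sum_ju_ju_j^\top\preceq O(1)I$.
2. $|\langle a_i,a_j\rangle-\mathbb 1_{i=j}|\le\eta^8/2$ for all $i,j$.
3. $\max_j\|(|a_j|-L)_+\|\le\eta$, $\ H^{-1}\sum_j\|(a_j^2-L^2)_+\|\le\eta$, and $H^{-2}\sum_{i,j}\langle a_i^2-1,a_j^2-1\rangle^2\to0$.
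4. Uniformly in $t$, the function $f_t^*$ is $O(1)$-Lipschitz, $E_x(f_t^*)^2\to g(1)$, and $\sup_{|u|=1}E_x(u\cdot\nabla f_t^*)^2\to0$.

The proof is in Appendix A. Item 1 implies that $\sigma_j\to\sigma_*$ in Gaussian $L^2$, uniformly in $j$.

From now on we condition on such a network and on $\hat\ell$, and we subtract $\hat\ell_t(x)$ from every label. By (4), the new label $y$ is the sum of $f^*_t(x)$, the noise, and an affine function that tends to zero uniformly in $t$. By item 4 and Gaussian concentration, $y$ is $O(1)$-subgaussian for each task.

A *sketch* is a list of at most $H$ pairs $(\tilde a,v)$ with $|v|=1$ that can be labelled by distinct neurons $j$ so that $\|\tilde a_j-a_j\|\le\eta$. The algorithm does not know the labels. It can nevertheless match the entries of two sketches, because distinct $a_j$ are at distance about $\sqrt2$.

For $q\in(0,1)$, we call $(\alpha,q)$ *achievable* if some algorithm, using at most $\alpha Hd$ examples and time $e^{C(\eta)T}$, has the following property. With probability $1-o(1)$ it returns a sketch that contains a typical neuron $j$, and

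$$(u_j\cdot v_j)^2\ge q-o(1). \tag{6}$$

### 7.2 Finding the Neurons

**Claim 3: For every $\alpha>\alpha_c$, some pair $(\alpha,q_0)$ with $q_0>0$ is achievable.**

Let $V=\Delta+g(1)$, $n=\lfloor\alpha Hd\rfloor$ and $\lambda=\sqrt{\alpha/\alpha_c}>1$. Let $\Theta$ be a symmetric $\eta^2$-net of $\{\theta\in\mathbb R^T:\|\theta\|=1\}$. Normalizing the points of a grid produces such a net in time $e^{C(\eta)T}$. For $\theta\in\Theta$, define

$$M(\theta)=\frac1{\sqrt{ndV}}\sum_{\mu=1}^n\theta_{t_\mu}y_\mu(x_\mu x_\mu^\top-I).$$

Since $E[h_2(u\cdot x)(xx^\top-I)]=\sqrt2\,uu^\top$, we have, uniformly in $\theta$,

$$\Big\|EM(\theta)-\lambda\sum_j\langle\theta,a_j\rangle u_ju_j^\top\Big\|_{\rm op}\to0. \tag{7}$$

Let $G$ be a GOE matrix with off-diagonal variance $1/d$. Appendix B proves the following comparison. For deterministic symmetric matrices $Q(\theta)$ of bounded operator norm and any nonempty $\Theta'\subseteq\Theta$,

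$$\max_{\theta\in\Theta'}\lambda_{\max}\big(Q(\theta)+M(\theta)-EM(\theta)\big)-\max_{\theta\in\Theta'}E\lambda_{\max}\big(Q(\theta)+G\big)\to0, \tag{8}$$

uniformly in $Q$ and $\Theta'$.

We also use the finite-rank deformation theorem [6]. If $Q$ has bounded rank and norm, then $E\lambda_{\max}(Q+G)-B(\lambda_{\max}(Q))\to0$. Here $B(z)=z+1/z$ for $z\ge1$, and $B(z)=2$ otherwise.

Suppose that $m$ neurons have $|\langle\theta,a_j\rangle|>\eta^4$. Item 2 of Claim 2 gives $m\eta^8\le1+m\eta^8/2$, so $m\le2\eta^{-8}$. The corresponding vectors $u_j$ are asymptotically orthonormal. All other neurons together contribute $O(\eta^4)$ to (7) in operator norm. Writing $s(\theta)=\max_j\langle\theta,a_j\rangle$, we obtain for large $d$

$$E\lambda_{\max}\big(EM(\theta)+G\big)=B(\lambda s(\theta))+O(\eta^4). \tag{9}$$

The algorithm accepts $\theta$ if $\lambda_{\max}(M(\theta))\ge B(\lambda)-\eta^3$. It keeps a maximal set of accepted points with pairwise distances at least one. For each of these it outputs $\theta$ and a top unit eigenvector $v$ of $M(\theta)$. We now apply (8) three times.

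*Every accepted point is near a neuron.* Take $\Theta'=\Theta$ and $Q(\theta)=EM(\theta)-B(\lambda s(\theta))I$. By (9), with probability tending to one every accepted $\theta$ has $B(\lambda s(\theta))\ge B(\lambda)-2\eta^3$. Since $\lambda>1$, this forces $s(\theta)\ge1-O(\eta^3)$. Hence $\|\theta-a_j\|\le\eta$ for some $j$, and the output is a sketch.

*A typical neuron is found.* Take $\Theta'=\{\theta_j\}$, where $\theta_j$ is the net point nearest to $a_j/\|a_j\|$, and take $Q=EM$. Since $s(\theta_j)\ge1-O(\eta^4)$, the point $\theta_j$ is accepted with probability tending to one.

*The eigenvector is correlated with the neuron.* Taking $\Theta'=\Theta$ and $Q=0$ gives $\max_\theta\|M(\theta)-EM(\theta)\|_{\rm op}\to2$. If $\|\theta-a_j\|\le\eta$, then (7) gives $EM(\theta)=\lambda u_ju_j^\top+O(\eta)$. For an accepted $\theta$ we conclude that

$$\lambda+1/\lambda-\eta^3\le v^\top M(\theta)v\le\lambda(u_j\cdot v)^2+2+o(1).$$

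This is (6) with $q_0=(1-1/\lambda)^2$. ∎

### 7.3 From Neurons to Predictions

Suppose that a sketch satisfies (6). We prepare it in three steps.

*Signs.* Suppose first that $c_p\neq0$ for some odd $p\ge3$. Average $\sqrt H\,\tilde a_{jt}\,y\,h_p(v_j\cdot x)/c_p$ over $n_0$ fresh examples. This average has variance $O(H/n_0)$ and mean

$$\sum_i\langle\tilde a_j,a_i\rangle\frac{c_{ip}}{c_p}(u_i\cdot v_j)^p=(u_j\cdot v_j)^p+o(1).$$

We multiply $v_j$ by its sign. If there is no such $p$, every $\sigma_j$ is even, and in the analysis we may replace $u_j$ by $-u_j$ without changing $f^*$. In both cases $u_j\cdot v_j\ge\sqrt q-o(1)$ for typical $j$.

*Output weights.* Let $\hat a_j$ be $\tilde a_j$ with its coordinates clipped to $[-L,L]$. By Claim 2, $\|\hat a_j-a_j\|\le2\eta$. So $\langle\hat a_i,a_j\rangle$ and $\langle\hat a_i,\hat a_j\rangle$ both equal $\mathbb 1_{i=j}+O(\eta)$.

*Hidden weights.* Let $\Pi$ project onto the eigenvectors of $\sum_jv_jv_j^\top$ with eigenvalue at most $L$. The rank of $I-\Pi$ is at most $H/L$, so $H^{-1}\sum_j|(I-\Pi)u_j|^2=O(1/L)$. Discard the entries with $|\Pi v_j|^2<q/4$, and replace every other $v_j$ by $\Pi v_j/|\Pi v_j|$. A typical neuron survives, and now

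$$u_j\cdot v_j\ge\sqrt q-o(1)\ \text{ for typical }j,\qquad\sum_jv_jv_j^\top\preceq\frac{4L}q\,I. \tag{10}$$

With $Z\sim\mathcal N(0,1)$, define

$$\psi(z)=E\sigma_*\big(\sqrt q\,z+\sqrt{1-q}\,Z\big)=\sum_{p\ge2}c_pq^{p/2}h_p(z),\qquad\hat f^*_t(x)=H^{-1/2}\sum_j\hat a_{jt}\psi(v_j\cdot x).$$

**Claim 4: $\|f^*-\hat f^*\|^2\le g(1)-g(q)+o(1)$.**

Expand the square as a sum over pairs of neurons $(i,j)$. By (1), a pair with $i\ne j$ contributes $O(\eta/H)$ times a sum of squared inner products between $\{u_i,v_i\}$ and $\{u_j,v_j\}$. By Claim 2 and (10), these terms total $O(\eta L)=o(1)$.

Each diagonal term is $1/H$ times a bounded quantity. For typical $j$ that quantity is

$$g(1)-2\sum_{p\ge2}c_p^2q^{p/2}(u_j\cdot v_j)^p+g(q)+o(1)\le g(1)-g(q)+o(1).\qquad∎$$

### 7.4 Reusing the Data

We will divide the data into folds and correct, on each fold, an estimate trained on the other folds. These corrections depend on one another. The next claim shows that their errors are still asymptotically orthogonal, however the estimates were computed.

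Let $\mathcal D=(Z_\mu)_{\mu\le n}$ and $\mathcal D'=(Z'_\nu)_{\nu\le n}$ be independent sets of i.i.d. examples with standard Gaussian inputs $x_\mu,x'_\nu$, where $d\le n\le d^3$. Let $s_\mu=s(Z_\mu;\mathcal D')$ and $s'_\nu=s'(Z'_\nu;\mathcal D)$. We assume only that every moment of $s$ and $s'$ in the first argument is bounded, uniformly in $d$ and in the second argument. Put

$$X_\mu=x_\mu s_\mu-E[x_\mu s_\mu\mid\mathcal D'],\qquad\xi=(nd)^{-1/2}\sum_\mu X_\mu,$$

and define $\xi'$ symmetrically.

**Claim 5: For any deterministic unit vector $u$, we have $u\cdot\xi\to0$, $\ |\xi|^2-E[s_1^2\mid\mathcal D']\to0$, and $\xi\cdot\xi'\to0$.**

Constants in this proof may depend on the moment bounds. Given $\mathcal D'$, the $X_\mu$ are i.i.d. and centered, and their covariance has bounded operator norm. This proves the first assertion. Still given $\mathcal D'$, we have

$$E|X_1|^2=d\,Es_1^2+O(\sqrt d),\qquad E|X_1|^4=O(d^2),\qquad E(X_1\cdot X_2)^2=O(d).$$

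Write $\xi\xi^\top=D+U$, where $D=(nd)^{-1}\sum_\mu X_\mu X_\mu^\top$ and $U$ contains the terms with distinct indices. The conditional variance of $\operatorname{tr}D$ is $O(1/n)$, and $E(\operatorname{tr}U)^2=O(1/d)$. This proves the second assertion.

The same bounds give $E\|D\|_F^2=O(1/d)$ and $E\|U\|_F^2=O(1)$. Since $(\xi\cdot\xi')^2=\operatorname{tr}[(D+U)(D'+U')]$, it remains to prove that $E\operatorname{tr}(UU')\to0$.

Let $E_\mu$ denote integration over $Z_\mu$. For $\mu\ne\bar\mu$, consider the Hoeffding projection

$$P_{\mu\bar\mu}=(1-E_\mu)(1-E_{\bar\mu})\prod_{m\notin\{\mu,\bar\mu\}}E_m.$$

Define $P'_{\nu\bar\nu}$ in the same way on $\mathcal D'$. These operators are commuting orthogonal projections in $L^2$, and have norm at most 4 on every $L^p$. Within each family, different unordered pairs give orthogonal ranges.

We have $X_\mu X_{\bar\mu}^\top=P_{\mu\bar\mu}[x_\mu x_{\bar\mu}^\top s_\mu s_{\bar\mu}]$, and likewise on $\mathcal D'$. In $E\operatorname{tr}(UU')$, move each projection onto the other factor. Since $P'_{\nu\bar\nu}$ does not act on $x_\mu,x_{\bar\mu}$, and symmetrically, we get

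$$E\operatorname{tr}(UU')=\frac1{(nd)^2}\sum_{\mu\ne\bar\mu}\sum_{\nu\ne\bar\nu}E\Big[(x_\mu\cdot x'_\nu)(x_{\bar\mu}\cdot x'_{\bar\nu})\;P'_{\nu\bar\nu}(s_\mu s_{\bar\mu})\;P_{\mu\bar\mu}(s'_\nu s'_{\bar\nu})\Big].$$

Both inner products are at most $d^{3/4}$ in absolute value, outside an event of probability $O(e^{-c\sqrt d})$. By Hölder's inequality, that event contributes a vanishing amount to the whole sum. For each pair $(\mu,\bar\mu)$, Bessel's inequality gives

$$\sum_{\nu\ne\bar\nu}E\big[P'_{\nu\bar\nu}(s_\mu s_{\bar\mu})\big]^2\le2E(s_\mu s_{\bar\mu})^2=O(1).$$

The same holds with the two data sets exchanged. By Cauchy–Schwarz, the remaining sum is $O\big((nd)^{-2}d^{3/2}n^2\big)=O(d^{-1/2})$. ∎

### 7.5 Improving the Neurons

Define

$$F(\alpha,q)=\Big(1+\frac{\Delta+g(1)-g(q)}{\alpha\,g'(q)}\Big)^{-1}.$$

Then $F(\alpha,q)>q$ exactly when $A(q)<\alpha$.

**Claim 6: If $(\alpha,q)$ is achievable, then $(\alpha',F(\alpha,q))$ is achievable for every $\alpha'>\alpha$.**

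*The algorithm.* Choose an integer $K\ge2$ with $\alpha K/(K-1)<\alpha'$, and form $K$ folds of $n=\lceil\alpha Hd/(K-1)\rceil$ examples each. Let

$$\chi=q^{-1/2}\psi'=\sum_{p\ge2}\sqrt p\,c_pq^{(p-1)/2}h_{p-1}.$$

This function is bounded, with $E\chi=0$ and $E\chi^2=g'(q)$.

For each fold $k$, run the given algorithm on the other folds. Prepare its output as in Section 7.3, using separate examples for the signs. This produces $\hat a_j$, $v_j$ and $\hat f^*$, all independent of fold $k$. Compute

$$r=y-\hat f^*_t(x),\qquad s_j=\hat a_{jt}\,r\,\chi(v_j\cdot x),\qquad z_j=\frac{\sqrt H}n\sum_{\mu\in\text{fold }k}x_\mu s_{j,\mu}.$$

We add a superscript $k$ when the fold matters. Match the $K$ sketches, and let $S_j$ be the span of the vectors $v_j^k,z_j^k$. Its dimension is at most $2K$.

Finally, for each entry $\tilde a_j$ of the first sketch, average the matrix

$$\frac{\sqrt H}{\sqrt2\,c_2}\,\tilde a_{jt}\,y\,(xx^\top-I) \tag{11}$$

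over $n_0$ fresh examples and compress it to $S_j$. Output $\tilde a_j$ together with a top unit eigenvector, omitting entries with $S_j=\{0\}$. For large $d$, the total number of examples is below $\alpha'Hd$.

*The mean of $z_j$.* Fix a fold and condition on its prepared sketch. Gaussian integration by parts gives

$$E[x\,\varphi(u\cdot x)\chi(v\cdot x)]=u\,E[\varphi'(u\cdot x)\chi(v\cdot x)]+\text{a multiple of }v.$$

Since $E\chi=0$, the affine remainder in $y$ contributes only a multiple of $v_j$. Modulo $v_j$, the mean of $z_j$ is therefore

$$\sum_i\langle\hat a_j,a_i\rangle E[\sigma_i'(u_i\cdot x)\chi(v_j\cdot x)]\,u_i-\sum_{i\ne j}\langle\hat a_j,\hat a_i\rangle E[\psi'(v_i\cdot x)\chi(v_j\cdot x)]\,v_i.$$

By (1), the two expectations are $O(|u_i\cdot v_j|)$ and $O(|v_i\cdot v_j|)$. By Claim 2 and (10), the sum of the terms with $i\ne j$ has norm $O(\eta L)$. Hence

$$z_j=m_ju_j+\sqrt{Hd/n}\;\xi_j+\text{a multiple of }v_j+o(1). \tag{12}$$

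Here $\xi_j$ is the centered sum of Claim 5 built from $s_j$. For typical $j$, the coefficient satisfies

$$m_j=\sum_{p\ge2}p\,c_{jp}c_p\,q^{(p-1)/2}(u_j\cdot v_j)^{p-1}\ge g'(q)-o(1). \tag{13}$$

*The size of the noise.* Each $\hat f_t^*$ is centered and $O(L^{3/2})$-Lipschitz. So $(Er^4)^{1/2}=O(L^3)$, and for fixed $\eta$ all moments of $s_j$ are bounded. Decompose

$$\hat a_{jt}^2\chi(v_j\cdot x)^2-g'(q)=\hat a_{jt}^2\big(\chi(v_j\cdot x)^2-g'(q)\big)+g'(q)(\hat a_{jt}^2-a_{jt}^2)+g'(q)(a_{jt}^2-1).$$

Multiply each term by $r^2$, take its expectation, and average the absolute value over $j$.

- For the first term, the dual form of (2), applied task by task, gives $O(L^2\cdot L^3\sqrt{L/H})$.
- For the second, use $|\hat a_j^2-a_j^2|\le2L|\tilde a_j-a_j|+(a_j^2-L^2)_+$ coordinatewise. Item 3 of Claim 2 gives $O(L^4\eta)$.
- For the third, bound the operator norm of the Gram matrix of the vectors $a_j^2-1$ by its Frobenius norm. This gives $O(L^3)\big(H^{-2}\sum_{i,j}\langle a_i^2-1,a_j^2-1\rangle^2\big)^{1/4}$.

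All three bounds are $o(1)$. With Claim 4, we obtain for typical $j$

$$Es_j^2=g'(q)\,Er^2+o(1)\le g'(q)\big(\Delta+g(1)-g(q)\big)+o(1). \tag{14}$$

*Combining the folds.* Apply Claim 5 to folds $k\ne l$, conditioning on all other examples. For this purpose set $s_j=0$ if a run fails to return a sketch containing $j$. We get

$$u_j\cdot\xi_j^k\to0,\qquad|\xi_j^k|^2-E(s_j^k)^2\to0,\qquad\xi_j^k\cdot\xi_j^l\to0. \tag{15}$$

By (12), the space $S_j$ contains a vector

$$u_j+\frac1K\sum_k\pm\frac{\sqrt{Hd/n}}{m_j^k}\,\xi_j^k+o(1).$$

The signs account for any replacement of $u_j$ by $-u_j$ in Section 7.3. By (13)–(15), the middle term is asymptotically orthogonal to $u_j$, and its squared norm is at most

$$\frac{Hd}{Kn}\cdot\frac{\Delta+g(1)-g(q)}{g'(q)}+o(1)\le\frac{\Delta+g(1)-g(q)}{\alpha\,g'(q)}+o(1).$$

Thus $S_j$ contains a unit vector whose squared correlation with $u_j$ is at least $F(\alpha,q)-o(1)$.

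The mean of (11) is $u_ju_j^\top+o(1)$ in operator norm. After compression to $S_j$, the sampling error has mean square $O(H/n_0)\to0$. The top eigenvector therefore does as well as the best unit vector in $S_j$, up to $o(1)$. ∎

### 7.6 Proof of Theorem 1

For $\alpha\le\alpha_c$, return $\hat\ell$.

For $\alpha>\alpha_c$, fix $0<q_1<q(\alpha)$ and choose $\alpha_0$ with $\sup_{(0,q_1]}A<\alpha_0<\alpha$. Claim 3 gives an achievable pair $(\alpha_0,q_0)$, and we may assume $q_0\le q_1$.

On $[q_0,q_1]$, the difference $F(\alpha_0,q)-q$ is bounded below by a positive constant. Also, $F$ increases with its first argument. So a bounded number of applications of Claim 6, each with a sufficiently small increase in sample size, shows that $(\alpha_1,q_1)$ is achievable for some $\alpha_1<\alpha$. The number of recursive calls does not depend on $d$.

The unused examples suffice for $\hat\ell$ and for the final preparation. By Claim 4, the predictor $\hat f=\hat\ell+\hat f^*$ has error at most $g(1)-g(q_1)+o(1)$. Choose $q_1$ close to $q(\alpha)$, and then $\eta$ small. ∎

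## 8 Optimality of the Learning Curve

In this section we prove Theorem 2. A smaller Bayes risk would mean that each example carries less information. The examples would then carry too little in total to explain how accurately Section 7 recovers the weights.

### 8.1 Information Carried by the Examples

Theorem 1 gives

$$\mathcal R(\alpha)\le e(\alpha)+o(1)\qquad\text{for every }\alpha>0. \tag{16}$$

To pass from probability to expectation, replace $\hat f$ by zero whenever its norm exceeds a large constant, and use that $E\|f\|^4$ is bounded.

**Claim 7: For every $\bar\alpha>\alpha_c$,**

$$\int_0^{\bar\alpha}\log\big(1+\mathcal R(\alpha)/\Delta\big)\,d\alpha\ge-\log\big(1-q(\bar\alpha)\big)-o(1).$$

Let $I_n$ be the mutual information between all the weights and the first $n$ examples, and let $\mathcal R_n$ be the corresponding Bayes risk. The increment $I_{n+1}-I_n$ is the conditional entropy of the next label, given its input, its task and the earlier examples, minus the entropy of the noise. The Gaussian law maximizes entropy at a given variance. With Jensen's inequality this gives

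$$I_{n+1}-I_n\le\tfrac12\log(1+\mathcal R_n/\Delta).$$

Hence the integral is at least $2I_{\bar N}/(Hd)$, where $\bar N=\lfloor\bar\alpha Hd\rfloor$.

Fix $0<q<q(\bar\alpha)$. Section 7.6 produces from $\bar N$ examples a sketch satisfying (6). Suppose we are told, for each neuron, whether and where it occurs in the sketch, together with the sign of $u_j\cdot v_j$. This side information has entropy at most $H\log(2H+1)$, which is negligible compared with $Hd$.

Set $\hat w_j=\pm\sqrt q\,v_j$ with that sign, or $\hat w_j=0$ if $j$ is absent. Then $H^{-1}\sum_jE|w_j-\hat w_j|^2\le1-q+o(1)$. The Gaussian rate-distortion bound now gives

$$I_{\bar N}+H\log(2H+1)\ge-\frac{Hd}2\log\big(1-q+o(1)\big).$$

Let $q$ increase to $q(\bar\alpha)$. ∎

### 8.2 Proof of Theorem 2

Since $A$ is strictly increasing, $q(\alpha)$ and $e(\alpha)$ are continuous, and $q(\alpha)\to1$ as $\alpha\to\infty$. Write $\bar q=q(\bar\alpha)$ and $\bar e=e(\bar\alpha)$. Integrating by parts and substituting $\alpha=A(s)$ gives

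$$\begin{aligned}\int_0^{\bar\alpha}\log\Big(1+\frac{e(\alpha)}\Delta\Big)d\alpha&=\bar\alpha\log\Big(1+\frac{\bar e}\Delta\Big)+\int_0^{\bar q}\frac{A(s)\,g'(s)}{\Delta+g(1)-g(s)}\,ds\\&=\bar\alpha\log\Big(1+\frac{\bar e}\Delta\Big)-\bar q-\log(1-\bar q).\end{aligned}$$

Subtracting Claim 7 and using $\log(1+z)\le z$, we find

$$\int_0^{\bar\alpha}\log\frac{\Delta+e(\alpha)}{\Delta+\mathcal R(\alpha)}\,d\alpha\le\frac{\bar\alpha\,\bar e}\Delta-\bar q+o(1). \tag{17}$$

The deterministic part of the right side tends to zero as $\bar\alpha\to\infty$, because

$$\frac{\bar\alpha\,\bar e}\Delta=\bar q\cdot\frac{\Delta+\bar e}\Delta\cdot\frac{g(1)-g(\bar q)}{(1-\bar q)\,g'(\bar q)}$$

tends to one.

The function $\mathcal R$ is bounded and nonincreasing, and $e$ is continuous. Applying (16) on a fine grid shows that, for fixed $\bar\alpha$, the negative part of the integrand in (17) has integral $o(1)$.

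Now suppose that $\mathcal R(\alpha_1)\le e(\alpha_1)-\varepsilon$. By monotonicity and continuity, $\mathcal R\le e-\varepsilon/2$ on an interval of fixed length to the right of $\alpha_1$. This interval contributes a positive constant to (17), independent of $\bar\alpha$, $\eta$ and $d$. Taking $\bar\alpha$ large, then $\eta$ small, then $d$ large gives a contradiction. Together with (16), this proves the theorem. ∎

### 8.3 Separately Trained Networks

**Claim 8: Under the hypothesis of Theorem 2, the best risk attainable by predicting each task from its own examples alone is $g(1)+o(1)$, for every $\alpha>0$.**

The estimator $\hat\ell_t$ uses only the examples of task $t$, which gives the upper bound.

Let $\rho(n)$ be the Bayes risk of a one-task network given $n$ examples. It is bounded, nonincreasing and independent of $T$ and $\Omega$. Choose $\delta\in(0,1)$ with $3\delta\alpha<\alpha_c$. Apply Theorem 2 to $\lceil\delta T\rceil$ tasks with $\Omega=I$ and $\lfloor3\delta\alpha Hd\rfloor$ examples. There a given task receives at least $2N/T$ examples with probability tending to one, and the Bayes risk is $g(1)+o(1)$. Hence $\rho(\lfloor2N/T\rfloor)\ge g(1)-o(1)$.

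In the original problem, a given task receives at most $2N/T$ examples with probability tending to one. This gives the lower bound. ∎

## 9 Conclusion and Future Work

We have found the learning curve of a multitask Bayesian NN of proportional width, together with an algorithm that attains it in polynomial time for logarithmically many tasks. The multitask GP is optimal up to $\alpha_cHd$ examples. Past that point, the shared hidden layer transfers information even between uncorrelated tasks.

The results are limited to one hidden layer and Gaussian inputs, and the condition $c_2\ne0$ excludes odd activations such as $\tanh$. The exponent in the running time depends on the accuracy and is far too large for practice. When $A$ is not monotone, Theorem 1 still holds, but we do not claim optimality. We also prove no computational lower bound. It would be interesting to know whether $T\asymp\log d$ is the only range in which evenly divided data allow efficient Bayes-optimal learning, and whether the method extends to deep shared layers.

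## A Proof: Properties of a Random Network

We prove the four items of Claim 2.

*Item 1.* This follows from Gaussian tail bounds and the standard bound on the operator norm of a Gaussian matrix, since $H/d$ is bounded.

*Item 2.* In an eigenbasis of $\Omega$, the quantity $\langle a_i,a_j\rangle$ is an average of $T$ independent variables with bounded subexponential norms. Its mean is $\mathbb 1_{i=j}$. Bernstein's inequality and a union bound give deviations $O(\sqrt{\log d/T})=O(\eta^{8.5})$.

*Item 3.* The quantity $\|(|a_j|-L)_+\|$ is a $\sqrt{\omega/T}$-Lipschitz function of a standard Gaussian vector. Its mean is $O(e^{-L^2/4})$, which is much smaller than $\eta$. Gaussian concentration and a union bound give the first assertion. The second follows from Chebyshev's inequality over $j$, since that mean is also much smaller than $\eta$. For the third, the terms with $i=j$ have total expectation $O(1/H)$, while for $i\ne j$

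$$E\langle a_i^2-1,a_j^2-1\rangle^2=4T^{-2}\sum_{t,t'}\Omega_{tt'}^4\le4\omega/T.$$

*Item 4.* With probability tending to one, $H^{-1}\sum_ja_{jt}^2\to1$ uniformly in $t$, and $\max_{j,t}a_{jt}^2=O(\log d)$. The formula

$$\nabla f_t^*=H^{-1/2}\sum_ja_{jt}\sigma_j'(u_j\cdot x)\,u_j$$

and item 1 give the Lipschitz bound. Each $\sigma_j'$ has mean zero, so (2) gives $E_x(u\cdot\nabla f_t^*)^2=O(\log d/H)$.

Finally, $E_x(f_t^*)^2=H^{-1}\sum_{i,j}a_{it}a_{jt}J_{ij}$, where $J_{jj}\to g(1)$ and $J_{ij}=O((u_i\cdot u_j)^2)$. Given the hidden weights, the off-diagonal sum has mean zero and variance $O(1/H)$. Since $T/H\to0$, Chebyshev's inequality applies to all tasks at once. ∎

## B Proof: Comparison with a Gaussian Matrix

We prove (8). Let $G(\theta)=T^{-1/2}\sum_t\theta_tG_t$, where the $G_t$ are independent copies of $G$. Each $G(\theta)$ has the law of $G$.

*Covariances.* Fix unit vectors $u,u'$. Let $y^0$ be obtained from $y$ by integrating out the component of $x$ in their span. The Gaussian Poincaré inequality, item 4 of Claim 2 and (4) give $y-y^0\to0$ in $L^2$, uniformly in $t,u,u'$. By subgaussianity the same holds in $L^4$. Given $t$, the variable $y^0$ is independent of $(u\cdot x,u'\cdot x)$. Hence, uniformly,

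$$E\big[y\,((u\cdot x)^2-1)\mid t\big]\to0,\qquad E\big[y^2((u\cdot x)^2-1)((u'\cdot x)^2-1)\mid t\big]-2V(u\cdot u')^2\to0. \tag{18}$$

Replace $y$ by $\bar y=y\,\mathbb 1_{|y|\le\log d}$. With probability tending to one, no example is changed. The changes in $EM(\theta)$ and in (18) are smaller than any power of $1/d$.

For $\iota=(\theta,u)$, let $Y(\iota)$ be $V^{-1/2}\theta_t\,\bar y\,((u\cdot x)^2-1)$ minus its mean. Let $Y'(\iota)=\sqrt d\,u^\top G(\theta)u$, whose covariance is $2\langle\theta,\theta'\rangle(u\cdot u')^2$. By (18), the covariances of $Y$ and $Y'$ differ uniformly by some $\delta_d\to0$.

*Lindeberg replacement.* Let $\mathcal I$ be a set of $e^{O(d)}$ indices, with arbitrary deterministic offsets $o_\iota$. Fix $\beta>0$. For independent copies $Y_\mu$ of $Y$, define

$$\Phi=\frac1{\beta d}\log\sum_{\iota\in\mathcal I}\exp\Big(\beta d\Big[o_\iota+\frac1{\sqrt{nd}}\sum_\mu Y_\mu(\iota)\Big]\Big).$$

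This is within $O(1/\beta)$ of the maximum of the bracket. Put $h=\beta\sqrt{d/n}$. Adding one summand $Y$ changes $\beta d\,\Phi$ by $\log\pi(e^{hY})$, where $\pi$ is a probability measure on $\mathcal I$ independent of $Y$. Taylor's formula gives

$$\log\pi(e^{hY})=h\,\pi(Y)+\frac{h^2}2\big(\pi(Y^2)-\pi(Y)^2\big)+O\Big(h^3\,\pi\big(|Y|^3e^{h|Y|}\big)\,\pi\big(e^{h|Y|}\big)\Big).$$

In the remainder we used $1/\pi(e^{sY})\le\pi(e^{-sY})$.

We have $|\theta_t|\le\sqrt T$ and $h\sqrt T\log d\to0$. It follows that, uniformly in $\iota$,

$$E\big[(1+Y^2)e^{2h|Y|}\big]=O(1),\qquad E\big[Y^6e^{2h|Y|}\big]=O(T^2).$$

The same bounds hold for $Y'$. By Cauchy–Schwarz, the expected remainder is $O(h^3T)$. Replacing the $n$ summands one at a time by copies of $Y'$ therefore changes $E\Phi$ by

$$\frac n{\beta d}\,O(h^2\delta_d+h^3T)=O\big(\beta\delta_d+\beta^2T/\sqrt d\big)\to0.$$

Moreover $|\log\pi(e^{hY})|\le h\,\pi(|Y|e^{h|Y|})$, so the Efron–Stein inequality gives $\operatorname{Var}\Phi=O(1/d)$. Letting $\beta\to\infty$, we conclude that

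$$\max_{\mathcal I}\big[o_\iota+u^\top(M(\theta)-EM(\theta))u\big]-E\max_{\mathcal I}\big[o_\iota+u^\top G(\theta)u\big]\to0. \tag{19}$$

*Eigenvalues.* Let $u$ range over a $\delta$-net of the unit sphere, of size at most $(3/\delta)^d$. For a symmetric matrix $S$, the maximum of $u^\top Su$ over this net is within $2\delta\|S\|_{\rm op}$ of $\lambda_{\max}(S)$.

Each variable $\lambda_{\max}(Q(\theta)+G(\theta))$ is subgaussian with variance parameter $O(1/d)$, and $\log|\Theta|/d\to0$. So in the Gaussian model, exchanging the expectation with the maximum over $\theta$ has a vanishing cost.

Apply (19) first with zero offsets and all of $\Theta$. Since $\Theta$ is symmetric, this bounds $\max_\theta\|M(\theta)-EM(\theta)\|_{\rm op}$ by a constant with probability tending to one. Then apply it with $\theta\in\Theta'$ and $o_\iota=u^\top Q(\theta)u$, and let $\delta\to0$. This gives (8). None of the error bounds depends on $\Theta'$, or on $Q$ except through its norm. ∎

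## C Proof: Monotonicity for ReLU and Softplus

We have

$$(\log A)'(q)=\frac1{q(1-q)}-\frac{g''(q)}{g'(q)}-\frac{g'(q)}{\Delta+g(1)-g(q)}. \tag{20}$$

*ReLU.* Put

$$\vartheta=\arcsin q,\qquad J=\int_q^1\arcsin s\,ds,\qquad\tau=\sqrt{\frac{1-q}{1+q}},\qquad k=\frac{q\tau}\vartheta.$$

Then $k\le\tau<1$ and $1-q=2\tau^2/(1+\tau^2)$. Expression (20) equals $\frac{1-k}{q(1-q)}-\frac\vartheta{2\pi\Delta+J}$. It is positive exactly when

$$2\pi\Delta>(1-q)\frac{q\vartheta}{1-k}-J. \tag{21}$$

Bounding the convex function $\arcsin$ below by its tangent at $q$ gives $J\ge(1-q)(\vartheta+\tau/2)$. Using $\vartheta\ge q$ and $k\le\tau$, we also get

$$\frac{q\vartheta}{1-k}-\vartheta=\frac{q\tau-\vartheta(1-q)}{1-k}\le\frac{q\,\tau(1-\tau)^2}{(1+\tau^2)(1-\tau)}\le\tau(1-\tau).$$

The right side of (21) is therefore at most $2\tau^3(1/2-\tau)_+\le27/2048$. This is less than $2\pi/400$, so (21) holds for all $q$ when $\Delta\ge1/400$.

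*Softplus.* For any admissible activation, $g'(s)\ge(s/q)g'(q)$ when $s\ge q$. Hence $g(1)-g(q)\ge g'(q)(1-q^2)/(2q)$, and (20) is strictly larger than

$$\frac1{1+q}-\frac{qg''(q)-g'(q)}{q\,g'(q)}\ \ge\ \frac12-\frac{\sum_{p\ge3}p(p-2)c_p^2}{2c_2^2}.$$

For smooth $\sigma$, we have $(E\sigma'')^2=2c_2^2$ and $\operatorname{Var}\sigma''=\sum_{p\ge3}p(p-1)c_p^2$. So $A$ is strictly increasing for every $\Delta>0$ whenever $\operatorname{Var}\sigma''\le(E\sigma'')^2/2$.

For $\sigma(z)=\log(1+e^z)$, we have $0\le\sigma''\le1/4$ and $\sigma''(z)\ge(1-z^2/4)/4$. Thus $E\sigma''\ge3/16$, and

$$E(\sigma'')^2\le\tfrac14E\sigma''\le\tfrac43(E\sigma'')^2.$$

The condition follows. ∎
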